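# Efficient Logistic Regression without Warm Starts: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Di Gennaro, Chakraborty and Zhivotovskiy (2026) proved that Exponential Weights (EW) with a Gaussian prior can be implemented for online logistic regression with regret $O(d\log(Bn))$ and total oracle complexity $\tilde O(B^3n^5)$. Their proof applies a mixing theorem for the Metropolis-Adjusted Langevin Algorithm (MALA) along a ladder of tempered posteriors. We give a short proof whose only non-elementary ingredient is the Poincaré inequality for strongly log-concave measures. It keeps their estimator, but draws the samples with a Gibbs sampler that starts at the origin and can be analyzed directly. The argument also lowers the complexity to $\tilde O(B^2n^3)$, and the number of oracle calls depends on the dimension only through logarithms.

## 1 Introduction

In online logistic regression, a learner sees $x_t\in\mathbb R^d$ at each round $t=1,\dots,n$ and announces a distribution $p_t(x_t,\cdot)$ for the label $y_t\in\{\pm1\}$. With $\sigma(z)=1/(1+e^{-z})$, its *regret* against linear predictors of norm at most $B$ is

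$$R_n=\sum_{t=1}^n-\log p_t(x_t,y_t)-\inf_{\|\theta\|\le B}\sum_{t=1}^n-\log\sigma(y_t\langle x_t,\theta\rangle).$$

Gaussian-prior EW has regret $O(d\log(Bn))$ (Kakade and Ng, 2005), but each prediction is a $d$-dimensional integral. The main theorem of Di Gennaro et al. (2026), their Theorem 2 together with its corollary, shows that a Monte Carlo version keeps this regret with $\tilde O(B^3n^5)$ first-order oracle calls.

Most of the work in that proof concerns sampling. It imports a warm-start mixing bound for MALA, whose proof involves conductance, isoperimetry and a delicate estimate of the acceptance rate (see Wu et al., 2022). It then constructs warm starts by tempering, bounds Rényi divergences between adjacent temperatures, and propagates errors across temperatures and rounds. This suggests the following question.

> ***Q.** Can the guarantee be proved directly, without importing a mixing theorem or constructing warm starts?*

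### 1.1 Summary of key contributions

- **A direct proof.** The sampler is analyzed in two short lemmas. One shows that a Gaussian proposal implements each Gibbs step. The other shows that each step shrinks Lipschitz constants. We recover the regret inequality of Di Gennaro et al. for all admissible parameters, with a smaller cost per sample.
- **Fewer samples.** An exchangeability argument shows that $O(n\lceil\log(1/\delta)\rceil)$ samples per round suffice at confidence $1-\delta$, in place of $O(n^3\log(n/\delta))$. The total complexity becomes $\tilde O(B^2n^3)$.

The original theorem also bounds the cost of its particular MALA sampler. Our proof does not need that clause, but Appendix B derives it for completeness. We do not revisit that paper's separate results on linearly separable data.

### 1.2 Related Work

| Algorithm | Regret | Total complexity |
|---|---|---|
| EW, uniform prior (Foster et al., 2018) | $d\log(Bn)$ | $B^{18}n^{37}$ |
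| AIOLI (Jézéquel et al., 2020) | $dB\log n$ | $B^2n$ |
| EW, Gaussian prior (Di Gennaro et al., 2026) | $d\log(Bn)$ | $B^3n^5$ |
| EW, Gaussian prior (this paper) | $d\log(Bn)$ | $B^2n^3$ |

*Table 1. Complexities omit logarithms and treat $d$ and the feature norm as constants, with $B\ge1$. The first three rows are as reported by Di Gennaro et al. The last two count oracle calls.*

**Efficient algorithms.** The smoothed Monte Carlo estimator comes from Foster et al. (2018) and Di Gennaro et al. (2026). Theorem 1 and its proof are due to Kakade and Ng (2005). The Chernoff argument for Theorem 2(ii) condenses that of Di Gennaro et al. Approximate posteriors are also studied by Ohn (2026), for stochastic rather than adversarial outcomes.

**Proximal sampling.** Our chain is a rescaled form of the proximal sampler of Lee et al. (2021), whose Wasserstein contraction is known (see also Chen et al., 2022). We prove the contraction we need from a covariance identity familiar in stochastic localization (e.g., Klartag and Putterman, 2023). Rejection sampling around an approximate proximal point follows Liang and Chen (2021). We control the rejection probability by the trace of a Hessian bound, in the spirit of the dimension-free analysis of Freund et al. (2022).

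**Inverse moments.** The Bernoulli analogue of Lemma 4 follows from classical inverse moments of the binomial law (cf. Chao and Strawderman, 1972). Its case $r=1$ underlies the usual analysis of Laplace's add-one rule. Our contribution is to combine these ideas into a complete short proof with a smaller complexity.

## 2 Preliminaries

We assume $\|x_t\|\le R$. The pair $(x_t,y_t)$ may depend on all earlier rounds, but not on the learner's random draws in round $t$. Labels that depend on those draws are treated in the remark after Corollary 3.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $d_{TV}$ for total variation distance and $\mathrm{Lip}(f)$ for the Lipschitz constant. The notation $\tilde O$ hides polylogarithmic factors. Put $\ell(z)=-\log\sigma(z)$ and

$$F_t(\theta)=\sum_{i<t}\ell(y_i\langle x_i,\theta\rangle),\qquad L_t=\frac{R^2B^2(t-1)}4,\qquad \kappa_t=1+L_t,$$

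$$D_t(\theta,u)=F_t(\theta)-F_t(u)-\langle\nabla F_t(u),\theta-u\rangle .$$

As in Di Gennaro et al., cost is measured in first-order oracle calls. One call evaluates $F_t$ and $\nabla F_t$ at a point, which takes $O(td)$ real operations.

The rescaling $(\theta,x)\mapsto(\theta/B,Bx)$ preserves all predictions and the product $RB$. **In Algorithm 1 and the appendices we therefore take $B=1$.**

**Poincaré inequality** (Brascamp and Lieb, 1976, Theorem 4.1). If $\mu\propto e^{-U}$ with $U\in C^2(\mathbb R^d)$ and $\nabla^2U\succeq I/h$, then every $f\in C^1\cap L^2(\mu)$ satisfies

$$\mathrm{Var}_\mu(f)\le h\,\mathbb E_\mu\|\nabla f\|^2. \tag{1}$$

### 2.1 Exponential Weights Algorithm

With prior $\pi_0=\mathcal N(0,B^2I)$, the EW posterior and prediction are

$$\rho_t(d\theta)\propto e^{-F_t(\theta)}\pi_0(d\theta),\qquad \hat p_t(x_t,y)=\mathbb E_{\theta\sim\rho_t}\,\sigma(y\langle x_t,\theta\rangle).$$

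## 3 Regret bounds and computational complexity

We first recall the guarantee for the exact predictor. Full proofs for this section are in Appendix A.

**Theorem 1** (Kakade and Ng, 2005). *The regret of $\hat p_t$ is at most*

$$\Gamma_n:=\frac d2\log\Big(1+\frac{R^2B^2n}{4d}\Big)+\frac12 .$$

The computable predictor has deterministic parameters $\varepsilon_t\in(0,1]$, $s_t\in\mathbb N$ and $\alpha_t\in(0,\frac12]$, one for each of the following steps.

**1) Sampling.** Each sample is produced from scratch.

> **Algorithm 1** (one sample at round $t$). Set
> $$h=\frac1{2\kappa_t},\qquad k=\Big\lceil2\kappa_t\log\frac{2\kappa_t(d+t)}{\varepsilon_t}\Big\rceil,\qquad m=\Big\lceil\log_2\frac{6kt}{\varepsilon_t}\Big\rceil .$$
> Start at $\theta=0$, repeat steps 1 and 2 a total of $k$ times, and return $\theta$.
>
> 1. Draw $w\sim\mathcal N\big((1-h)\theta,\ h(1-h)I\big)$ and set $u_0=w$.
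> 2. For $j=0,\dots,m-1$, set $u_{j+1}=w-h\nabla F_t(u_j)$, draw $\theta'\sim\mathcal N(u_{j+1},hI)$, and accept it with probability $e^{-D_t(\theta',u_j)}$. Replace $\theta$ by the first accepted point, if there is one.

**2) Averaging.** Run Algorithm 1 independently $s_t$ times, and average the sigmoids at the outputs $\theta_{t,1},\dots,\theta_{t,s_t}$.

**3) Smoothing.** Mix this average with the uniform distribution on labels:

$$\tilde p_t(x_t,y)=\frac{1-\alpha_t}{s_t}\sum_{i=1}^{s_t}\sigma(y\langle x_t,\theta_{t,i}\rangle)+\frac{\alpha_t}2 . \tag{2}$$

**Theorem 2.** *The output law of Algorithm 1 is within $\varepsilon_t$ of $\rho_t$ in total variation. Computing (2) always takes at most $s_tQ_t$ oracle calls, where*

$$Q_t=O\Big(\kappa_t\log^2\frac{2\kappa_t(d+t)}{\varepsilon_t}\Big).$$

*For $\delta\in(0,1)$, each of the following bounds on its regret holds with probability at least $1-\delta$.*

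*(i) If $\varepsilon_t\le\alpha_t/4$ and $\alpha_ts_t\ge4\lceil\log(1/\delta)\rceil$ for all $t$, then*

$$R_n\le\Gamma_n+1+\sum_{t=1}^n2\alpha_t .$$

*(ii) If $\delta_t>0$, $\sum_t\delta_t\le\delta$ and $\alpha_ts_t\ge16\log(1/\delta_t)$ for all $t$, then*

$$R_n\le\Gamma_n+\sum_{t=1}^n\Bigg(2\alpha_t+\frac{2\varepsilon_t}{\alpha_t}+4\sqrt{\frac{\log(1/\delta_t)}{\alpha_ts_t}}\Bigg).$$

*Sketch of proof.* Unless all $m$ proposals are rejected, each iteration is an exact Gibbs update for $\rho_t$ (Lemma 5). This update shrinks Lipschitz constants by the factor $1-h$, so the chain forgets its starting point (Lemma 6). Part (i) then follows from an inverse-moment bound (Lemma 4), and part (ii) from Chernoff's bound. ∎

Part (ii) is the regret inequality of Di Gennaro et al., with $\varepsilon_t$ in place of their $\sum_{i\le t}\varepsilon_i$. The cost per sample drops from $\tilde O(\sqrt d\,\kappa_t\lceil RB\rceil)$ to $\tilde O(\kappa_t)$. Part (i) alone gives the main conclusion.

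**Corollary 3.** *Take $\alpha_t=\frac1{2n}$, $\varepsilon_t=\frac1{8n}$ and $s_t=8n\lceil\log(1/\delta)\rceil$. With probability at least $1-\delta$,*

$$R_n\le\Gamma_n+2=O(d\log(Bn)).$$

*The total number of oracle calls is $\tilde O(n^2+R^2B^2n^3)$ in the worst case.*

**Remark.** If $y_t$ may be chosen after seeing $\tilde p_t$, apply the proof of (ii) to both labels. The same bound then holds with probability $1-2\delta$. Taking $\alpha_t\asymp1/n$, $\varepsilon_t\asymp1/n^2$ and $s_t\asymp n^3\log(n/\delta)$ gives regret $\Gamma_n+O(1)$ at cost $\tilde O(B^2n^5)$ against this stronger adversary.

## 4 Conclusions

The efficiency of Gaussian-prior EW follows from a second-order Taylor bound, the Poincaré inequality and exchangeability. The resulting cost is still polynomial in $B$, because the chain runs for about $\kappa_t$ steps. This argument does not address whether that dependence can be removed.

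## References

- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22:366–389.
- Chao, M. T. and Strawderman, W. E. (1972). Negative moments of positive random variables. *J. Amer. Statist. Assoc.*, 67:429–431.
- Chen, Y., Chewi, S., Salim, A., and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*. arXiv:2202.06386.
- Di Gennaro, F., Chakraborty, S., and Zhivotovskiy, N. (2026). Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920.
- Foster, D. J., Kale, S., Luo, H., Mohri, M., and Sridharan, K. (2018). Logistic regression: The importance of being improper. *COLT*.
- Freund, Y., Ma, Y.-A., and Zhang, T. (2022). When is the convergence time of Langevin algorithms dimension independent? A composite optimization viewpoint. *JMLR*. arXiv:2110.01827.
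- Jézéquel, R., Gaillard, P., and Rudi, A. (2020). Efficient improper learning for online logistic regression. *COLT*.
- Kakade, S. M. and Ng, A. (2005). Online bounds for Bayesian algorithms. *NeurIPS 17*.
- Klartag, B. and Putterman, E. (2023). Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*
- Lee, Y. T., Shen, R., and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*. arXiv:2010.03106.
- Liang, J. and Chen, Y. (2021). A proximal algorithm for sampling from non-smooth potentials. arXiv:2110.04597.
- Ohn, I. (2026). Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706.
- Wu, K., Schmidler, S., and Chen, Y. (2022). Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *JMLR*, 23. arXiv:2109.13055.

# Appendix

## A Proofs of Section 3

Recall that $B=1$. Since $|\ell'|\le1$ and $0\le\ell''\le\frac14$,

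$$\|\nabla F_t\|^2\le R^2(t-1)^2\le4tL_t,\qquad 0\preceq\nabla^2F_t\preceq\frac14\sum_{i<t}x_ix_i^\top\preceq L_tI. \tag{3}$$

Taylor's formula gives $0\le D_t(\theta,u)\le\frac18\sum_{i<t}\langle x_i,\theta-u\rangle^2$. Hence, for all $u,v\in\mathbb R^d$ and $h>0$,

$$\mathbb E_{\theta\sim\mathcal N(v,hI)}\,D_t(\theta,u)\le\frac{L_t}2\big(h+\|v-u\|^2\big). \tag{4}$$

### A.1 Proof of Theorem 1

Write $F=F_{n+1}$ and $L=L_{n+1}$. The product $\prod_t\hat p_t(x_t,y_t)$ telescopes to $\mathbb E_{\pi_0}e^{-F}$. Fix $\|u\|\le1$ and let $\varphi=\mathcal N(u,hI)$. By Jensen's inequality and (4),

$$-\log\mathbb E_{\pi_0}e^{-F}\le\mathbb E_\varphi\Big[F+\log\frac{d\varphi}{d\pi_0}\Big]\le F(u)+\frac12\big(hL+\|u\|^2+hd-d-d\log h\big).$$

For $h=d/(d+L)$, the right side is at most $F(u)+\Gamma_n$. ∎

### A.2 Theorem 2

#### A.2.1 An inverse-moment bound

**Lemma 4.** *Let $W_1,\dots,W_s$ be i.i.d. in $(0,1]$, with mean $q$ and sum $S$. For every integer $r\ge1$,*

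$$\mathbb E\Big[\Big(\frac{sq}{S+r}\Big)^r\Big]\le1 .$$

*Proof.* Draw $r$ more independent copies and put $T=W_1+\dots+W_{s+r}\le S+r$. Then

$$\mathbb E\frac{q^r}{(S+r)^r}=\mathbb E\frac{W_{s+1}\cdots W_{s+r}}{(S+r)^r}\le\mathbb E\frac{W_{s+1}\cdots W_{s+r}}{T^r}.$$

The expansion of $1=\big(\sum_iW_i/T\big)^r$ has positive terms, of which $(s+r)!/s!\ge s^r$ have distinct indices. By symmetry, each of those has the expectation on the right, which is therefore at most $s^{-r}$. ∎

#### A.2.2 The cost of sampling

Fix $t$ and drop the subscript from $F,D,L,\kappa,\rho,\varepsilon$. Take $h,k,m$ from Algorithm 1, so that $hL\le\frac12$, and define

$$\mu_w(d\theta)\propto\exp\Big(-F(\theta)-\frac{\|\theta-w\|^2}{2h}\Big)\,d\theta .$$

Let $P$ be the Markov kernel that draws $w$ as in step 1 and then draws the new state from $\mu_w$.

**Lemma 5.** *Given any $w$, step 2 accepts a point with probability at least $1-\varepsilon/(2k)$. Conditionally on acceptance, that point has law $\mu_w$.*

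*Proof.* Given $w$, the points $u_j$ are deterministic and the trials are independent. In trial $j$, the proposal density times the acceptance probability is proportional to

$$\exp\Big(-\frac{\|\theta'-w+h\nabla F(u_j)\|^2}{2h}-F(\theta')+\langle\nabla F(u_j),\theta'\rangle\Big).$$

Expanding the square cancels the term $\langle\nabla F(u_j),\theta'\rangle$ and leaves a multiple of the density of $\mu_w$. This proves the second claim.

By (3), the map $u\mapsto w-h\nabla F(u)$ is $\frac12$-Lipschitz, so

$$\|u_{j+1}-u_j\|^2\le4^{-j}h^2\|\nabla F(w)\|^2\le4^{1-j}h^2tL .$$

By $1-e^{-D}\le D$ and (4), trial $j$ is rejected with probability at most

$$\frac{hL}2+2t(hL)^24^{-j}\le\frac14+\frac t2\,4^{-j}.$$

This is at most $\frac12$ for $j\ge j_0:=\lceil\log_4(2t)\rceil$. Thus all $m$ trials fail with probability at most $2^{j_0-m}\le3t\,2^{-m}\le\varepsilon/(2k)$. ∎

**Lemma 6.** $d_{TV}\big(P^k(0,\cdot),\rho\big)\le\varepsilon/2$.

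*Proof.* If $\theta\sim\rho$ and $w$ is drawn as in step 1, their joint density is proportional to

$$\exp\Big(-F(\theta)-\frac{\|\theta\|^2}2-\frac{\|w-(1-h)\theta\|^2}{2h(1-h)}\Big)=\exp\Big(-F(\theta)-\frac{\|\theta-w\|^2}{2h}-\frac{\|w\|^2}{2(1-h)}\Big).$$

So $\theta$ given $w$ has law $\mu_w$, and $P$ preserves $\rho$.

Let $f:\mathbb R^d\to[0,1]$ be measurable and put $g(w)=\mathbb E_{\mu_w}f$. The Gaussian tails of $\mu_w$ allow differentiation under the integral. For a unit vector $v$, Cauchy–Schwarz and (1), applied to $\theta\mapsto\langle v,\theta\rangle$, give

$$\langle v,\nabla g(w)\rangle=\frac1h\mathrm{Cov}_{\mu_w}\big(f(\theta),\langle v,\theta\rangle\big)\le\sqrt{\mathrm{Var}_{\mu_w}(f)/h}.$$

The right side is at most $\sqrt\kappa$, because the variance is at most $\frac14$. If $f$ is smooth, it is also at most $\mathrm{Lip}(f)$, again by (1).

Now $Pf(\theta)=\mathbb E\,g\big((1-h)\theta+\sqrt{h(1-h)}\,Z\big)$ with $Z\sim\mathcal N(0,I)$. This function is smooth, takes values in $[0,1]$, and satisfies $\mathrm{Lip}(Pf)\le(1-h)\mathrm{Lip}(g)$. Using the bound $\sqrt\kappa$ at the first step and the Lipschitz bound at every later step, we obtain

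$$\mathrm{Lip}(P^kf)\le(1-h)^k\sqrt\kappa .$$

Integration by parts gives $d=\mathbb E_\rho\langle\theta,\theta+\nabla F(\theta)\rangle$. Since $z\ell'(z)=-z/(1+e^z)\ge-1$, it follows that $\mathbb E_\rho\|\theta\|^2\le d+t$. By invariance of $\rho$ and the choice of $k$,

$$|P^kf(0)-\mathbb E_\rho f|=\big|\mathbb E_\rho[P^kf(0)-P^kf(\theta)]\big|\le e^{-hk}\sqrt{\kappa(d+t)}\le\frac\varepsilon2 .\qquad∎$$

#### A.2.3 Proofs of Theorem 2 and Corollary 3

*Sampling.* By Lemma 5, Algorithm 1 can be coupled with $k$ steps of $P$ so that they agree with probability at least $1-\varepsilon_t/2$. With Lemma 6, this gives total variation error at most $\varepsilon_t$. Each trial uses two oracle calls, so a run uses at most $Q_t=2km$, which has the stated order.

*Regret.* Abbreviate $\hat p_t=\hat p_t(x_t,y_t)$ and $\tilde p_t=\tilde p_t(x_t,y_t)$, and put $M_t=(1-\alpha_t)\hat p_t/\tilde p_t$. Theorem 1 and the inequality $1-a\ge e^{-2a}$ on $[0,\frac12]$ give

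$$R_n\le\Gamma_n+\sum_{t=1}^n2\alpha_t+\sum_{t=1}^n\log M_t . \tag{5}$$

Condition on the earlier rounds and on $(x_t,y_t)$. The variables $X_i=\sigma(y_t\langle x_t,\theta_{t,i}\rangle)$ are then i.i.d. in $[0,1]$, with mean at least $\hat p_t-\varepsilon_t$.

*(i)* Let $r=\lceil\log(1/\delta)\rceil$ and $W_i=(1-\alpha_t)X_i+\alpha_t/4\in(0,1]$. By the two hypotheses, the mean $q$ and the sum $S$ of the $W_i$ satisfy

$$q\ge(1-\alpha_t)\hat p_t,\qquad s_t\tilde p_t=S+\frac{\alpha_ts_t}4\ge S+r .$$

So $M_t\le s_tq/(S+r)$, and Lemma 4 bounds the conditional expectation of $M_t^r$ by $1$. The tower rule gives $\mathbb E\prod_tM_t^r\le1$. By Markov's inequality, $\sum_t\log M_t\le1$ except with probability $e^{-r}\le\delta$. Substituting into (5) proves (i).

*(ii)* The prediction $\tilde p_t$ is an average of $s_t$ i.i.d. variables in $[0,1]$. Their mean $q$ satisfies $q\ge\alpha_t/2$, and hence

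$$(1-\alpha_t)\hat p_t\le q+\varepsilon_t\le q\,e^{2\varepsilon_t/\alpha_t}.$$

Let $\gamma=2\sqrt{\log(1/\delta_t)/(\alpha_ts_t)}\le\frac12$. The multiplicative Chernoff bound for such averages gives

$$\mathbb P\big(\tilde p_t\le(1-\gamma)q\big)\le e^{-\gamma^2s_tq/2}\le\delta_t .$$

Outside this event, $\log M_t\le2\varepsilon_t/\alpha_t+2\gamma$. A union bound over $t$ and (5) prove (ii). ∎

*Proof of Corollary 3.* The parameters satisfy the hypotheses of (i), and $\sum_t2\alpha_t=1$. The cost is $\sum_ts_tQ_t=\tilde O(n^2\kappa_n)=\tilde O(n^2+R^2B^2n^3)$. ∎

## B The original MALA implementation

Nothing above depends on this appendix. It recovers the MALA-specific clause of Di Gennaro et al.'s Theorem 2, for a fixed data sequence. Like their proof, it uses a published MALA bound.

> **Wu et al. (2022, Theorem 1).** There are universal constants $c_0,c_1,c_2>0$ with the following property. Let the target have a twice differentiable, $\beta$-smooth, strongly convex potential with condition number $\kappa$. Let the initial law have density at most $M$ with respect to the target. For $\eta\in(0,1)$, put $\lambda=\log\max\{\kappa,d,M/\eta,c_2\}$. Then $\frac12$-lazy MALA with step size $c_0/(\beta\sqrt d\,\lambda^2)$ reaches total variation error $\eta$ within $c_1\kappa\sqrt d\,\lambda^3$ steps.

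Their sampler moves from $\rho_{t-1}$ to $\rho_t$ through the laws proportional to $\sigma(y_{t-1}\langle x_{t-1},\theta\rangle)^v\rho_{t-1}(d\theta)$. The exponent $v$ goes from $0$ to $1$ in $K=\lceil R/c\rceil$ increments of size at most $c/R$, for a constant $c\in(0,1)$. Every potential on this ladder has Hessian between $I$ and $\kappa_tI$.

For consecutive laws $\nu,\nu'$, the ratio $\phi=d\nu/d\nu'$ satisfies $\|\nabla\phi\|\le c\,\phi$. It grows at most exponentially, so it lies in $L^2(\nu')$. By (1), $\mathbb E_{\nu'}\phi^2-1\le c^2\,\mathbb E_{\nu'}\phi^2$, and therefore

$$\mathbb E_\nu\phi=\mathbb E_{\nu'}\phi^2\le C:=\frac1{1-c^2}.$$

Let $\eta=\varepsilon_t/(2K)$. By Markov's inequality, conditioning $\nu$ on $\{\phi\le C/\eta\}$ changes it by at most $\eta$ in total variation. The conditioned law has density at most $2C/\eta$ with respect to $\nu'$. Thus $\tilde O(\kappa_t\sqrt d)$ MALA steps take $\nu$ to within $2\eta$ of $\nu'$.

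Markov kernels do not increase total variation, so these errors add. Starting from $\rho_1=\pi_0$, the law at round $t$ is within $\sum_{i\le t}\varepsilon_i$ of $\rho_t$. After undoing the rescaling, the cost per sample in that round is $\tilde O(\sqrt d\,\kappa_t\lceil RB\rceil)$.

For fixed data, the proof of Theorem 2(ii) needs only independence within each round, without conditioning on the past. It therefore applies to independent copies of this chain, with $\sum_{i\le t}\varepsilon_i$ in place of $\varepsilon_t$. This is the original statement. ∎
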